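# Strong negative correlation with constant 8/21 via coupled reassignments

Claude

*Autonomous unpublished manuscript*

**Abstract** Bansal, Srinivasan and Svensson introduced a rounding scheme for fractional assignments of jobs to machines, where each machine's edges are divided into blocks of total value at most one. The scheme preserves marginals and leaves any two edges at a machine nonpositively correlated. It selects two edges of the same block with probability at most $1-\zeta$ times the product of their values. Their constant $\zeta=1/108$ was raised to $1/27$ by Baveja, Qu and Srinivasan, and to $0.20249$ by Harris. We obtain these pairwise guarantees with $\zeta=8/21>0.38$, for arbitrary edge values and in expected polynomial time. No scheme can exceed $1/2$. Our algorithm first produces an integral assignment and then runs a Markov chain that reassigns up to three jobs at a time.

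**Keywords** Scheduling · Dependent Rounding · Negative Correlation · Markov Chains

## 1 Introduction

In scheduling on unrelated machines, job $j$ has a weight $w_j$ and takes time $p_{ij}$ on machine $i$. A central objective is the weighted completion time $\sum_j w_jC_j$. Once each machine orders its jobs optimally, this objective is quadratic in the assignment variables. The cost of a randomized rounding therefore depends on how often two given jobs land on the same machine.

Independent rounding gives a $3/2$-approximation (Skutella, 2001; Sethuraman and Squillante, 1999). Bansal et al. (2021) went below $3/2$ with a rounding theorem that makes designated pairs of jobs meet less often than under independence. Later work reached ratios of $1.488$ (Im and Shadloo, 2020), $1.45$ (Im and Li, 2023) and $1.398$ (Harris, 2025). Iterative rounding has since given $1.36+\varepsilon$ (Li, 2025) and $1.3168+\varepsilon$ (Tong and Xu, 2026). Our subject is the rounding theorem itself, and we do not claim a new scheduling ratio.

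### 1.1 Dependent rounding with strong negative correlation

Let $G=(U\cup V,E)$ be a simple bipartite graph with machines $U$ and jobs $V$. Write $\delta(x)$ for the set of edges at a vertex $x$, and $y(S)=\sum_{e\in S}y_e$. We are given $y\in[0,1]^E$ with $y(\delta(v))=1$ for each job $v$. Each machine also comes with disjoint sets of incident edges, called *blocks*, each of value at most $1$. We seek a random set $E^*\subseteq E$ with three properties.

**Property 1.1 [Assignment]:** Each job has exactly one edge in $E^*$.

**Property 1.2 [Marginals]:** Each edge $e$ lies in $E^*$ with probability $y_e$.

**Property 1.3 [Correlation]:** Distinct edges $e,f$ at one machine satisfy $\Pr[e,f\in E^*]\le y_ey_f$. If they lie in the same block, then $\Pr[e,f\in E^*]\le(1-\zeta)y_ey_f$.

Singh asked for the largest possible $\zeta$ (see Baveja et al., 2024). Bansal et al. (2021) obtained $\zeta=1/108$, and Baveja et al. (2024) obtained $1/27$. The best constant we have found in the literature is $1-0.79751=0.20249$, due to Harris (2026). His scheme also has higher-order correlation properties, which are not part of the question above and which we do not claim.

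Other schemes give bounds that depend on the edge values (Im and Shadloo, 2020; Im and Li, 2023; Harris, 2025; Harris et al., 2026). The last of these approaches $\zeta=1/2$ as $y_e,y_f\to0$, but its guarantee degrades for large values.

We prove that $\zeta=8/21$ is achievable on every instance. The proof balances two mechanisms. Consider two jobs in one block, and the other machines to which they could go. Rounding the machines in random order works best when these alternatives coincide. Moving jobs along short paths works best when they differ. We apply the first mechanism and then run the second for a limited time, chosen so that the dependence on the alternatives cancels in our bound.

## 2 Algorithm

We state the result and then describe the algorithm, recording its basic properties along the way.

**Theorem 1** *Let $\zeta=8/21$. Let $G=(U\cup V,E)$ be a simple bipartite graph, and let $y\in[0,1]^E$ satisfy $y(\delta(v))=1$ for all $v\in V$. For each $u\in U$, let $E_u^{(1)},\dots,E_u^{(\kappa_u)}$ be disjoint subsets of $\delta(u)$ with $y(E_u^{(\ell)})\le1$. There is a randomized algorithm, running in expected polynomial time for rational $y$, whose output $E^*\subseteq E$ satisfies the following.*

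*(a) $|E^*\cap\delta(v)|=1$ for all $v\in V$, with probability $1$.*

*(b) $\Pr[e\in E^*]=y_e$ for all $e\in E$.*

*(c) For all $u\in U$ and distinct $e,f\in\delta(u)$,*
$$\Pr[e,f\in E^*]\le\begin{cases}(1-\zeta)\,y_ey_f&\text{if } e,f\in E_u^{(\ell)}\text{ for some }\ell,\\ y_ey_f&\text{otherwise.}\end{cases}$$

**Notation.** Put $n=|V|$ and $\rho=10/3$. The blocks are the sets $E_u^{(\ell)}$, together with a singleton for each edge outside these sets. Edges of value zero are deleted whenever they appear. An edge $e$ has machine $u(e)$ and job $v(e)$. An *assignment* is a vector $X\in\{0,1\}^E$ that selects one edge at each job. We set $y_{uv}=X_{uv}=0$ if $uv$ is not an edge.

The *block graph* $H$ is the bipartite graph on blocks and jobs in which each $e\in E$ joins its block to $v(e)$. A job has at most one edge at each machine. Hence $H$ is simple, and two blocks sharing a job belong to different machines.

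**Phase 1 (Removing short cycles).** While $H$ has a cycle of length $4$ or $6$, color its edges alternately red and blue. Let $\alpha$ and $\alpha'$ be the smallest red and blue values. With probability $\alpha'/(\alpha+\alpha')$, subtract $\alpha$ from the red edges and add it to the blue edges. Otherwise, add $\alpha'$ to the red edges and subtract it from the blue edges.

**Observation 2.1.** *Phase 1 takes at most $|E|$ iterations. It preserves the total value of each job and each block, and the expectation of each $y_e$. For distinct edges $e,f$ at one machine, it does not increase the expectation of $y_ey_f$.*

*Proof* Each iteration is unbiased, preserves the sum at every vertex of $H$, and deletes an edge. The two or three blocks on the cycle pairwise share a job, so they belong to different machines. Thus, if $e$ and $f$ both change, they are consecutive on the cycle and change by opposite amounts. □

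It therefore suffices to prove Theorem 1 conditionally on the outcome of Phase 1. **From now on $y$ denotes this outcome, so $H$ has no cycle of length $4$ or $6$.**

**Phase 2 (Choosing a starting assignment).** Draw a uniformly random order $\pi$ of the machines. Independently, each block $B$ draws at most one *winner*, choosing $e\in B$ with probability $y_e$. Let $R_e$ be the total value of $e$ and the later edges of $v(e)$ in the order $\pi$.

Each job scans its edges in the order $\pi$ until it selects one. On reaching $e$, it selects $e$ if $e$ is a winner. Otherwise it uses a private coin to select $e$ with probability
$$\Big(\frac1{R_e}-1\Big)\frac{y_e}{1-y_e}.$$
This number lies in $[0,1]$ because $y_e\le R_e\le1$. An edge with $y_e=1$ is always a winner.

**Observation 2.2.** *Phase 2 produces an assignment. Conditionally on $\pi$, it selects each edge $e$ with probability $y_e$.*

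*Proof* The edges of a job lie in different blocks. So, given that the job reaches $e$, it selects $e$ with probability $y_e/R_e$. This equals $1$ for its last edge. By induction along the scan, the job reaches $e$ with probability $R_e$. □

**Phase 3 (Coupled reassignments).** The following definitions depend on the current assignment $X$. For a block $B$, let $N_B=\sum_{e\in B}X_e$.

A *jump* is an edge $a$ with $X_a=0$. Executing it reassigns the job $v(a)$ to $a$. Its *source* is the machine currently holding $v(a)$, and its *target* is $u(a)$.

An ordered pair of jumps $(a,b)$ is a *link at $B$* if $a\in B$ and the current edge $f$ of $v(b)$ also lies in $B$. Thus $a$ brings one job into $B$, while $b$ takes another job out. The weight of the link is
$$\omega(a,b)=\frac{y_a\,y_b}{(1-y_f)\,N_B}.$$
The link is *backward* if the target of $b$ is the source of $a$, and *forward* otherwise.

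The jumps of $v(f)$ have total value $1-y_f$, and the jumps into $B$ have total value at most $1-y_f$. It follows that
$$\sum_b\omega(a,b)\le y_a,\qquad \sum_a\omega(a,b)\le y_b. \tag{1}$$
In particular, the numbers
$$i(a)=\frac1{y_a}\sum_{(a',a)\text{ forward}}\omega(a',a),\qquad o(a)=\frac1{y_a}\sum_{(a,b)\text{ forward}}\omega(a,b)$$
lie in $[0,1]$.

A *move* $M$ is a sequence of jumps that are executed simultaneously. There are four kinds, with the following *rates* $\lambda(M)$.

1. A triple $(a,b,b')$ in which $(a,b)$ and $(b,b')$ are forward links has rate $\omega(a,b)\,\omega(b,b')/(3y_b)$.
2. A forward link $(a,b)$ has rate $\omega(a,b)\,(2-i(a)-o(b))/3$.
3. A backward link $(a,b)$ has rate $\omega(a,b)/3$.
4. A single jump $a$ has rate $y_a$ minus the total rate of the moves of kinds 1–3 that contain $a$.

Phase 3 repeats the following round. With probability $\rho/(n+\rho)$, it stops and outputs $E^*=\{e:X_e=1\}$. With probability $\lambda(M)/(n+\rho)$, for each move $M$, it executes $M$. With the remaining probability it does nothing.

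**Observation 2.3.** *All rates are nonnegative, and their sum is at most $n$. The moves containing a jump $a$ have total rate $y_a$. The moves containing a link $(a,b)$ as consecutive jumps have total rate $\frac23\omega(a,b)$ if the link is forward, and $\frac13\omega(a,b)$ if it is backward.*

*Proof* The triples containing a forward link $(a,b)$ have total rate $\omega(a,b)(i(a)+o(b))/3$. Adding the move of kind 2 gives $\frac23\omega(a,b)$. A backward link occurs only as a move of kind 3.

Now fix a jump $a$. By (1), the moves in which $a$ has a predecessor have total rate at most $y_a(1+i(a))/3$. Those in which it has a successor have total rate at most $y_a(1+o(a))/3$. Those in which it has both have total rate exactly $y_a\,i(a)o(a)/3$. So the moves of kinds 1–3 containing $a$ have total rate at most
$$y_a\,\frac{2+i(a)+o(a)-i(a)o(a)}3=y_a\Big(1-\frac{(1-i(a))(1-o(a))}3\Big)\le y_a.$$
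Hence the rate of kind 4 is nonnegative, and it brings the total for $a$ to $y_a$. Finally, $\sum_M\lambda(M)\le\sum_a y_a\le n$. □

**Observation 2.4.** *The jumps of a move have distinct sources, distinct targets and distinct jobs.*

*Proof* The jumps of a triple go from $m_0$ to $m_1$, from $m_1$ to $m_2$, and from $m_2$ to $m_3$, for some machines $m_0,\dots,m_3$. Consecutive machines differ. Since both links are forward, we also have $m_0\ne m_2$ and $m_1\ne m_3$. For a move with two jumps, $m_0\ne m_1$ and $m_1\ne m_2$ suffice. Jumps with distinct sources belong to distinct jobs. □

**Observation 2.5.** *Suppose that distinct jobs $v,v'$ both have an edge in a block $B$. If a move reassigns both jobs, then their jumps are consecutive in the move and form a link at $B$.*

*Proof* Both jobs of a link at $B'$ are adjacent to $B'$ in $H$. So if the two jumps are consecutive, their link is at $B$, as $H$ has no $4$-cycle.

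Otherwise they are the ends of a triple. Then $H$ contains a path $v,B_1,v'',B_2,v'$, whose vertices are distinct by Observation 2.4. If $B\notin\{B_1,B_2\}$, then $B$ closes a $6$-cycle. If $B=B_1$, then $v''$ and $v'$ share two blocks, which gives a $4$-cycle. The case $B=B_2$ is symmetric. □

### 2.1 Main changes from earlier work

The algorithms of Bansal et al. (2021) and Baveja et al. (2024) update a fractional solution along paths that involve two jobs. We keep the idea of moving one job into a block as another leaves, but apply it to integral assignments.

Several other ingredients have precedents. Phase 1 is standard cycle rounding (Ageev and Sviridenko, 2004; Gandhi et al., 2006). The winners of Phase 2 follow the contention-resolution approach of Im and Shadloo (2020) and Harris (2025), and random priorities on blocks appear in Harris (2026). Our moves with two and three jobs have the same form as the *segments* of Im and Li (2023), including the condition that makes three jobs safe. They use segments to round a half-integral solution once.

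The new ingredient is the Markov chain of Phase 3. Its rates use two thirds of every forward link, and it is stopped while part of the benefit of Phase 2 remains.

## 3 Analysis

Phases 1 and 2 take polynomially many operations. Phase 3 has $1+n/\rho$ rounds in expectation, and each round considers $O(|E|^3)$ moves. All probabilities have polynomial bit length. Property (a) holds because every move turns an assignment into an assignment.

From here on, $\mathbb E$ and $\operatorname{Cov}$ refer to the output assignment $X$. We state three lemmas and prove them in Section 4. The first gives (b) and the weak bound in (c).

**Lemma 1** *Every edge $e$ has $\mathbb E[X_e]=y_e$. Distinct edges $e,f$ at one machine have $\operatorname{Cov}(X_e,X_f)\le0$.*

For the strong bound, fix a block $B$ with at least two edges. Let $u_0$ be its machine, and write $N=N_B$. Sums over $u$ range over $U\setminus\{u_0\}$. For distinct $e,f\in B$, define
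$$d_e(u)=\frac{y_{u\,v(e)}}{1-y_e},\qquad \beta_{ef}=\sum_u d_e(u)d_f(u),\qquad c_{ef}=\frac{\mathbb E[X_eX_f]}{y_ey_f}.$$
Here $d_e$ is a probability distribution on the other machines of the job $v(e)$. The number $\beta_{ef}\in[0,1]$ measures how much the alternatives of the two jobs overlap. Also define
$$\Gamma_{ef}=\frac1{y_f}\sum_u\big(2-d_f(u)\big)\,\mathbb E\Big[\frac{X_fX_{u\,v(e)}}N\Big],$$
where the fraction is read as zero when $X_f=0$.

**Lemma 2** *For distinct $e,f\in B$,*
$$(\rho+2)(1-c_{ef})=\rho\Big(\frac13+\frac{\beta_{ef}}6\Big)+\frac{\Gamma_{ef}+\Gamma_{fe}}3.$$

**Lemma 3** *Let $e,f\in B$ be distinct, let $v=v(e)$, and let $u\ne u_0$. Then*

*(i) $\displaystyle \mathbb E[X_fX_{uv}]\le y_f\,d_e(u)\Big(1-\frac{y_e}2\Big)$;*

*(ii) $\displaystyle \mathbb E[X_fX_hX_{uv}]\ge y_fy_hy_{uv}\,\frac{\rho/2+c_{fh}}{\rho+3}$ for every $h\in B\setminus\{e,f\}$.*

We now deduce the strong bound. Choose distinct $e,f\in B$ that maximize $c_{ef}$. Write $c=c_{ef}$, $\beta=\beta_{ef}$, $s=y_e+y_f$ and $v=v(e)$. Suppose for a contradiction that $c>13/21$.

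If $X_fX_{uv}=1$, then $N=1+\sum_hX_h$, where $h$ ranges over $B\setminus\{e,f\}$. Every positive integer $N$ satisfies $1/N\ge1-(N-1)/2$. Therefore
$$y_f\Gamma_{ef}\ge\sum_u\big(2-d_f(u)\big)\Big(\mathbb E[X_fX_{uv}]-\frac12\sum_h\mathbb E[X_fX_hX_{uv}]\Big).$$
For the terms with coefficient $2$, use $\sum_uX_{uv}=1-X_e\le1$. For the terms with coefficient $d_f(u)$, use Lemma 3. Since $\rho=10/3$, this gives
$$\Gamma_{ef}\ge2-2y_ec-\beta\Big(1-\frac{y_e}2\Big)-\sum_hy_h\Big[c_{fh}-\beta(1-y_e)\frac{5+3c_{fh}}{38}\Big].$$

The bracket is increasing in $c_{fh}$. We have $c_{fh}\le c$, and $(5+3c)/38>1/6$ because $c>13/21$. So the bracket is at most the positive number $c-\beta(1-y_e)/6$. As $\sum_hy_h\le1-s$,
$$\Gamma_{ef}\ge2-2y_ec-\beta\Big(1-\frac{y_e}2\Big)-(1-s)\Big(c-\frac{\beta(1-y_e)}6\Big).$$
Adding the same inequality with $e$ and $f$ exchanged, we obtain
$$\begin{aligned}\Gamma_{ef}+\Gamma_{fe}&\ge4-2c-\beta\Big(2-\frac s2-\frac{(1-s)(2-s)}6\Big)\\&=4-2c-\beta\Big(\frac53-\frac{s^2}6\Big)\ \ge\ 4-2c-\frac{5\beta}3.\end{aligned}$$

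When this is substituted into Lemma 2, the terms in $\beta$ cancel:
$$\frac{16}3(1-c)\ge\frac{10}9+\frac{5\beta}9+\frac{4-2c}3-\frac{5\beta}9=\frac{22}9-\frac{2c}3.$$
This rearranges to $c\le13/21$, a contradiction. Hence every pair in $B$ has $c_{ef}\le13/21=1-\zeta$, and Theorem 1 follows from the three lemmas.

## 4 Proofs of the lemmas

Write $\mathbb E_0$ and $\operatorname{Cov}_0$ for expectation and covariance at the end of Phase 2. We first compute the correlations at that point, and then follow them through Phase 3.

**The starting assignment.** Let $B$ be a block at $u_0$ with at least two edges. For $e\in B$, let $W_e$ indicate that $e$ is the winner. For distinct $e,f\in B$ we have $\operatorname{Cov}_0(W_e,W_f)=-y_ey_f$.

Let $A_u$ indicate that $u$ comes after $u_0$ in $\pi$, and put $r_e=\sum_ud_e(u)A_u$. The expectation of $A_uA_{u'}$ is $1/3$ for $u\ne u'$ and $1/2$ for $u=u'$. Hence
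$$\mathbb E_0[r_er_f]=\frac13+\frac{\beta_{ef}}6,\qquad \mathbb E_0[r_fA_u]=\frac13+\frac{d_f(u)}6.$$

Let $\mathcal F$ denote the pair consisting of $\pi$ and the outcome of the draw in $B$. For $e\in B$, $v=v(e)$ and $u\ne u_0$, we claim that
$$\mathbb E_0[X_e\mid\mathcal F]=y_e+r_e(W_e-y_e),\qquad \mathbb E_0[X_{uv}\mid\mathcal F]=y_{uv}-A_u\,d_e(u)(W_e-y_e). \tag{2}$$
Whatever the draw in $B$, the job $v$ reaches $e$ with probability $R_e=y_e+(1-y_e)r_e$. So it selects $e$ with probability $R_e$ if $W_e=1$, and with probability $(1-R_e)y_e/(1-y_e)=y_e(1-r_e)$ if $W_e=0$. This proves the first formula.

For the second formula, note that the draw in $B$ affects $v$ only through $W_e$, and does not affect the selection of earlier edges. A later edge $uv$ is never selected when $W_e=1$. By Observation 2.2, it is therefore selected with probability $y_{uv}/(1-y_e)=d_e(u)$ when $W_e=0$.

Since $H$ has no $4$-cycle, no two jobs of $B$ share another block. Their choices are thus mutually independent given $\mathcal F$. For distinct $e,f\in B$ with jobs $v,v'$, formula (2) now gives
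$$\operatorname{Cov}_0(X_e,X_f)=-y_ey_f\Big(\frac13+\frac{\beta_{ef}}6\Big), \tag{3}$$
$$\operatorname{Cov}_0(X_f,X_{uv})=y_ey_f\,d_e(u)\Big(\frac13+\frac{d_f(u)}6\Big), \tag{4}$$
$$\operatorname{Cov}_0(X_{uv},X_{uv'})=-\tfrac12\,y_ey_f\,d_e(u)d_f(u). \tag{5}$$

We also need a bound for three jobs. Let $h\in B\setminus\{e,f\}$ and $F=\mathbb E_0[X_f\mid\mathcal F]\,\mathbb E_0[X_h\mid\mathcal F]$. For fixed $\pi$, formula (2) shows that $F$ takes its smallest value when $W_e=1$. So $\mathbb E_0[F\,(W_e-y_e)\mid\pi]\le0$. Using (2), and then (3) with $\beta_{fh}\le1$, we get
$$\mathbb E_0[X_fX_hX_{uv}]\ge y_{uv}\,\mathbb E_0[X_fX_h]\ge\tfrac12\,y_fy_hy_{uv}. \tag{6}$$

**The balance equation.** For a function $\varphi$ of the assignment, define
$$\mathcal L\varphi(X)=\sum_M\lambda(M)\big(\varphi(X^M)-\varphi(X)\big),$$
where $X^M$ is the result of executing $M$. A round that does not stop has transition operator $P=I+\mathcal L/n$.

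Let $p=\rho/(n+\rho)$, and let $\mu_0$ be the law of the starting assignment. The output has law $\mu=\sum_{k\ge0}p(1-p)^k\mu_0P^k$, so $\mu=p\mu_0+(1-p)\mu P$. Equivalently,
$$\rho\big(\mathbb E[\varphi]-\mathbb E_0[\varphi]\big)=\mathbb E[\mathcal L\varphi]\qquad\text{for every }\varphi. \tag{7}$$

**Proof of Lemma 1.** By Observation 2.3, $X_e$ changes from $0$ to $1$ at rate $y_e$, and from $1$ to $0$ at rate $1-y_e$. Thus $\mathcal LX_e=y_e-X_e$. Since $\mathbb E_0[X_e]=y_e$, equation (7) gives $\mathbb E[X_e]=y_e$.

For any two edges $e,f$, put
$$J(e,f)=\sum_M\lambda(M)\,(X_e^M-X_e)(X_f^M-X_f).$$
Then $\mathcal L(X_eX_f)=X_e(y_f-X_f)+X_f(y_e-X_e)+J(e,f)$, and (7) becomes
$$(\rho+2)\operatorname{Cov}(X_e,X_f)=\rho\operatorname{Cov}_0(X_e,X_f)+\mathbb E[J(e,f)]. \tag{8}$$

Now let $e,f$ be distinct edges at one machine. By Observation 2.4, no move raises both $X_e$ and $X_f$, and no move lowers both. Hence $J(e,f)\le0$.

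If the two jobs share a block, then $\operatorname{Cov}_0(X_e,X_f)\le0$ by (3) or (5), applied to that block. Otherwise their choices in Phase 2 are independent given $\pi$, and Observation 2.2 gives $\operatorname{Cov}_0(X_e,X_f)=0$. In both cases (8) completes the proof. □

**Proof of Lemma 2.** Let $v=v(e)$ and $v'=v(f)$. By Observation 2.5, a move contributes to $J(e,f)$ exactly when it contains a link at $B$ in which one of $v,v'$ enters and the other leaves. Each such move contributes $-\lambda(M)$.

Suppose that $X_f=1$ and that $v$ is at a machine $u\ne u_0$. The link in which $v$ enters $B$ and $v'$ leaves for a machine $u'$ has weight $y_ed_f(u')/N$. It is backward exactly when $u'=u$. By Observation 2.3, the moves in which $v$ enters $B$ from $u$ while $v'$ leaves $B$ have total rate
$$y_e\,\frac{2-d_f(u)}3\cdot\frac{X_fX_{uv}}N. \tag{9}$$
Sum over $u$, and add the corresponding expression with $e$ and $f$ exchanged. This gives
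$$\mathbb E[J(e,f)]=-\frac{y_ey_f}3\,(\Gamma_{ef}+\Gamma_{fe}).$$
Substitute this and (3) into (8), and divide by $-y_ey_f$. □

**Proof of Lemma 3.** Both parts are trivial if $uv$ is not an edge, so assume $y_{uv}>0$.

*Part (i).* Put $t=d_f(u)$, and define $\gamma$ by $\operatorname{Cov}(X_f,X_{uv})=\gamma\,y_ey_fd_e(u)$. Then
$$\mathbb E[X_fX_{uv}]=y_f\,d_e(u)\,(1-y_e+\gamma y_e),$$
so we must show that $\gamma\le1/2$.

By Observation 2.5, only two types of moves contribute to $J(f,uv)$.

- The job $v$ enters $B$ from $u$ while $v(f)$ leaves $B$. The total rate is given by (9), and is at most $y_e(2-t)X_fX_{uv}/3$.
- The job $v(f)$ enters $B$ while $v$ leaves $B$ for $u$. These moves contain the link $(f,uv)$, so their total rate is at most $\frac23y_fd_e(u)$.

Insert these bounds and (4) into (8), and divide by $y_ey_fd_e(u)$:
$$(\rho+2)\gamma\le\rho\Big(\frac13+\frac t6\Big)+\frac{2-t}3\,(1-y_e+\gamma y_e)+\frac23.$$
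Let $m=\max\{1,\gamma\}$, so that $1-y_e+\gamma y_e\le m$. The right-hand side is then at most
$$m\Big[\rho\Big(\frac13+\frac t6\Big)+\frac{4-t}3\Big]\le m\,\frac{\rho+2}2.$$
The last step holds because $\rho\ge2$, so the bracket is largest at $t=1$. Thus $\gamma\le\frac12\max\{1,\gamma\}$, which forces $\gamma\le1/2$.

*Part (ii).* Let $\varphi=X_fX_hX_{uv}$. We claim that
$$\mathcal L\varphi\ge y_{uv}X_fX_h-3\varphi. \tag{10}$$

*Case 1: $X_fX_h=0$.* Then $\varphi=0$, so $\mathcal L\varphi\ge0$.

*Case 2: $\varphi=1$.* The moves that reassign at least one of the three jobs have total rate at most $(1-y_f)+(1-y_h)+(1-y_{uv})$. So $\mathcal L\varphi\ge y_{uv}-3$.

*Case 3: $X_fX_h=1$ and $X_{uv}=0$.* The moves containing the jump $uv$ have total rate $y_{uv}$. Suppose that such a move also reassigns $v(f)$. By Observation 2.5, either $v$ or $v(f)$ then jumps into $B$. This is impossible, since $v$ jumps to $u\ne u_0$ and $v(f)$ is already in $B$. The same argument applies to $v(h)$. So all these moves raise $\varphi$ to $1$, and $\mathcal L\varphi\ge y_{uv}$.

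This proves (10). Combining it with (7) and (6),
$$(\rho+3)\,\mathbb E[\varphi]\ge\rho\,\mathbb E_0[\varphi]+y_{uv}\,\mathbb E[X_fX_h]\ge y_fy_hy_{uv}\Big(\frac\rho2+c_{fh}\Big).$$
This proves Lemma 3, and with it Theorem 1. □

## 5 Conclusion

Theorem 1 shows that the optimal constant in Singh's question is at least $8/21$. An elementary example shows that it is at most $1/2$. Take two machines and $2k\ge4$ jobs, with every edge of value $1/2$. Group the jobs as $\{1,2\},\{3,4\},\dots$ on the first machine and as $\{2,3\},\dots,\{2k,1\}$ on the second. Consider the indicators that the jobs go to the first machine. By Property 1.3, any two of them have nonpositive covariance, and cyclically consecutive ones have covariance at most $-\zeta/4$. Their sum therefore has variance at most $k/2-k\zeta$, so $\zeta\le1/2$.

Harris (2026) proves the sharper limit $\zeta\le39/80$ under a stronger requirement than Property 1.3. He asks for nonpositive correlation of all pairs of edges at distance at least three in the line graph of $H$.

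The main open problem is to close the gap between $8/21$ and $1/2$. It would also be useful to know whether the constant $8/21$ is compatible with higher-order negative correlation at each machine.
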